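# An Elementary Proof of the Bias-variance Limits of Hard Parameter Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

The prediction loss of hard parameter sharing for two linear regression tasks is governed by the inverse of a sum of two sample covariance matrices. Anonymous (2021) obtained the high-dimensional limit of this inverse under arbitrary covariate shift from an anisotropic local law. This paper gives a short, self-contained proof. First, we derive the variance limit from the Sherman–Morrison formula, the variance of a quadratic form, and an exact identity for the two tasks' leverage scores. The argument needs no spectral parameter, stability analysis, Gaussian comparison, or result on extreme singular values. It assumes fewer moments and gives a smaller error than the original theorem. Second, we derive the accompanying bias limit, also with a smaller error, by adding a martingale inequality.

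## 1 Introduction

Hard parameter sharing (HPS) fits several tasks with one set of shared parameters (Caruana, 1997). For two linear regression tasks, its basic form is least squares on the pooled data. When the sample sizes are proportional to the dimension, sample covariance matrices are far from their expectations. The benefit of pooling then depends on both sample sizes and on the whole spectrum of the covariate shift.

Anonymous (2021), which we call the *source paper*, determined this dependence. Its proof starts from an entrywise local law for Gaussian data and a contraction argument for complex self-consistent equations. It then passes to arbitrary directions by polynomialization, and to general data by interpolation and truncation. This paper shows that the result follows from a direct computation with real matrices.

### 1.1 Setup and Main Results

For $k=1,2$, task $k$ has covariates $X^{(k)}=Z^{(k)}(\Sigma^{(k)})^{1/2}\in\mathbb R^{n_k\times p}$. Its labels are $X^{(k)}\beta^{(k)}$ plus independent centered noise of variance $\sigma^2$. Let $\hat\Sigma={X^{(1)}}^\top X^{(1)}+{X^{(2)}}^\top X^{(2)}$. Given the covariates, the expected loss of the pooled estimator on task two is

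$$\big\|(\Sigma^{(2)})^{1/2}\hat\Sigma^{-1}{X^{(1)}}^\top X^{(1)}(\beta^{(1)}-\beta^{(2)})\big\|^2+\sigma^2\operatorname{Tr}[\Sigma^{(2)}\hat\Sigma^{-1}].$$

The main theorem of the source paper, its Theorem 3.1, gives the limit of the trace in the second term (the *variance limit*). The deferred half of that result, its Theorem C.1, gives the limit of $\hat\Sigma^{-1}\Sigma^{(2)}\hat\Sigma^{-1}$ along polynomially many deterministic directions (the *bias limit*). Both assume $\varphi>4$ moments and have relative error $p^{-c}$ for any $c<\frac12-\frac2\varphi$.

**Main results.** We prove both statements in stronger form.

- Theorem 2.2 gives the variance limit for every $c<\frac12$, assuming only four moments. Proposition 2.3 further reduces the error to order $1/p$.
- Theorem 2.4 gives the bias limit for every $c<\min(\frac12,1-\frac4\varphi)$.

The source paper also has a separate result on tasks with identical features, which we do not revisit.

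**Proof techniques.** Two observations shorten the proof.

The first removes the stability analysis. The two tasks' total leverage scores add up to essentially $p$, so there is only one scalar unknown. Its deviation from the predicted value satisfies an exact linear equation whose coefficient is at least one. This holds for every realization of the data, so we never need to show beforehand that the deviation is small or concentrated.

The second removes the smallest singular value estimate. We add a ridge of size one to a matrix whose eigenvalues should have order $p$. Counting leverage scores shows that the trace of the inverse is bounded. Each further sample lowers this trace, on average, by a multiple of the squared Frobenius norm of the inverse. There are order $p$ further samples, so that squared norm must become $O(1/p)$. The variance limit needs no other bound on the inverse.

### 1.2 Related Work

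The source paper builds on the local laws of Bloemendal et al. (2014) and Knowles and Yin (2017). Yang et al. (2025, Theorem 3.1) also prove the variance limit through a local law, with error $p^{-1+2/\varphi+o(1)}$ for proportional sample sizes. Proposition 2.3 improves this rate. Their theorem additionally covers non-proportional sample sizes, which we do not treat.

The closest method is the leave-one-out approach of Silverstein and Bai (1995); see also Bai and Silverstein (2010) and the short proof of the Marchenko–Pastur law by Yaskov (2016). Deterministic equivalents with several population covariances appear in Wagner et al. (2012), Benaych-Georges and Couillet (2016), Deitmar (2026), and Wu et al. (2026). Louart (2026) obtains sharp rates under weak moment assumptions for very general covariance profiles, by combining leave-one-out identities with stability of the fixed-point equations. Stark and Dörnemann (2026) treat a single covariance under four moments, using a residual matrix like our $\Delta_k$ below.

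The last two works keep the spectral parameter away from $[0,\infty)$, whereas HPS requires the value zero. Following that route here would call for a stability estimate valid at zero, together with a smallest singular value theorem such as that of Bai and Yin (1993). We keep the standard leave-one-out estimate (Claim A.2) and replace those two ingredients by identity (A.4) and Claim A.1. These two steps are our contribution.

Claim A.1 draws on earlier ideas. Tracking the trace of an inverse under rank-one updates comes from Batson et al. (2012), and was applied to random rows by Srivastava and Vershynin (2013) and Yaskov (2014). Our version needs no moving barrier. Mourtada (2022) uses the relation between leverage scores and the trace of the inverse to study least squares. The separate treatment of mean and fluctuation in Sections B and C is classical (Bai and Silverstein, 2010).

**Organization.** Section 2 states the results, and Section 3 concludes. Section A contains the whole proof of the variance limit. Section B proves the bias limit, and Section C proves the sharper rate.

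**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^m}=(\mathbb E|\xi|^m)^{1/m}$. Constants $C$ depend only on the parameters $\tau,K,\varphi$ below, and $C_m$ may also depend on $m$. The dimension $p$ is sufficiently large throughout. "With high probability" means with probability $1-o(1)$ as $p\to\infty$.

## 2 Bias-variance Limits for Two Tasks

**Setting.** Let $\Sigma^{(1)},\Sigma^{(2)}$ be deterministic and positive definite. Put $n=n_1+n_2$ and $M=(\Sigma^{(1)})^{1/2}(\Sigma^{(2)})^{-1/2}$. The hypotheses of the source paper imply the following.

**Assumption 2.1.** There are constants $\tau\in(0,1)$ and $K\ge1$ such that:

1. The entries of $Z^{(1)},Z^{(2)}$ are independent, with mean zero, variance one, and fourth moment at most $K$.
2. We have $\tau p\le n_1\le p/\tau$, $(1+\tau)p\le n_2\le p/\tau$, and $\|M\|\le1/\tau$.

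We change coordinates to make task two isotropic. Split $\{1,\dots,n\}$ into the tasks' index sets $\mathcal I_1,\mathcal I_2$, and let $z_i\in\mathbb R^p$ be the corresponding rows of $Z^{(1)},Z^{(2)}$. Set $x_i=M^\top z_i$ on $\mathcal I_1$ and $x_i=z_i$ on $\mathcal I_2$. These vectors have covariances $\Gamma_1=\Gamma:=M^\top M$ and $\Gamma_2=\mathrm{Id}$. Define

$$S_k=\sum_{i\in\mathcal I_k}x_ix_i^\top,\qquad S=S_1+S_2=(\Sigma^{(2)})^{-1/2}\hat\Sigma(\Sigma^{(2)})^{-1/2}.$$

**Variance limit.** Let $\nu_1,\nu_2>0$ solve

$$\nu_k+\operatorname{Tr}P_k=n_k\quad(k=1,2),\qquad\text{where } D=\nu_1\Gamma+\nu_2\mathrm{Id},\quad P_k=\nu_k\Gamma_kD^{-1}.\tag{2.1}$$

The matrices $P_1,P_2$ are positive semidefinite and sum to $\mathrm{Id}$. Adding the two equations therefore gives $\nu_1+\nu_2=n-p$. With $a_k=\nu_k/n$, this relation and the equation for $k=1$ are equations (3.5) and (3.6) of the source paper.

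The solution exists and is unique. Indeed, with $\nu_2=n-p-\nu_1$, the quantity $\nu_1+\operatorname{Tr}P_1$ increases strictly and continuously from $0$ to $n$ as $\nu_1$ runs through $[0,n-p]$. Also $\nu_2\ge n_2-p\ge\tau p$, so

$$\|D^{-1}\|\le(\tau p)^{-1}.\tag{2.2}$$

**Theorem 2.2.** *Under Assumption 2.1, let $0<\varepsilon\le1$. With probability at least $1-C/(p\varepsilon^2)$, the matrix $\hat\Sigma$ is invertible and*

$$\left|\operatorname{Tr}\Big[\Sigma^{(2)}\Big(\hat\Sigma^{-1}-\frac{(a_1\Sigma^{(1)}+a_2\Sigma^{(2)})^{-1}}{n}\Big)\Big]\right|=\big|\operatorname{Tr}S^{-1}-\operatorname{Tr}D^{-1}\big|\le\varepsilon.$$

Taking $\varepsilon=p^{-c}$ with $0<c<\frac12$ gives Theorem 3.1 of the source paper. The following refinement is not needed for that conclusion.

**Proposition 2.3.** *In Theorem 2.2, the failure probability is at most $C/(p\varepsilon)^2$.*

**Bias limit.** Let $\kappa=\operatorname{Tr}[\Gamma D^{-2}]$, and let $a_3,a_4$ solve

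$$a_3+a_4=\operatorname{Tr}D^{-1},\qquad(1+\kappa\nu_2)a_3-\kappa\nu_1a_4=\kappa\nu_1.\tag{2.3}$$

This is system (C.2) of the source paper. Its coefficients are bounded by (2.2), and its determinant has absolute value $1+\kappa(n-p)\ge1$. Its coefficient matrix therefore has a bounded inverse. Define

$$\Pi=\big(a_3\Gamma+(1+a_4)\mathrm{Id}\big)D^{-2}.$$

**Theorem 2.4.** *Under Assumption 2.1, suppose that the entries have $\varphi$-th absolute moment at most $K$, where $\varphi>4$. Fix $0<c<\min(\frac12,1-\frac4\varphi)$, and let $\mathcal V\subset\mathbb R^p$ be a deterministic set of size polynomial in $p$. With high probability,*

$$\big|v^\top(S^{-2}-\Pi)v\big|\le\frac{p^{-c}}{n^2}\|v\|^2\qquad\text{for all }v\in\mathcal V.$$

**Comparison to the source paper.** Take $v=(\Sigma^{(2)})^{-1/2}\Sigma^{(1)}w$ for a unit vector $w$. Then

$$v^\top S^{-2}v=w^\top\Sigma^{(1)}\hat\Sigma^{-1}\Sigma^{(2)}\hat\Sigma^{-1}\Sigma^{(1)}w,$$

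and we obtain its Theorem C.1. The statement there treats $\|v\|^2\le\tau^{-2}\|\Sigma^{(1)}\|$ as a constant, although the factor appears in its proof, in equation (C.32). Some such factor is necessary, since the left side scales linearly when both covariances are rescaled.

**Example 2.5 (No covariate shift).** If $\Gamma=\mathrm{Id}$, then $D=(n-p)\mathrm{Id}$ and $a_3+a_4=p/(n-p)$. The limits reduce to the familiar values $\operatorname{Tr}D^{-1}=p/(n-p)$ and $\Pi=n(n-p)^{-3}\mathrm{Id}$.

**Proof overview.** Let $G=(S+\mathrm{Id})^{-1}$. The total leverage of task $k$ is $\operatorname{Tr}[GS_k]$, so $\hat\nu_k=n_k-\operatorname{Tr}[GS_k]$ is the empirical counterpart of $\nu_k$ in (2.1). Leaving out one sample at a time shows that $GS_k$ is close to $\hat\nu_kG\Gamma_k$ when traced against a deterministic matrix. We test task one's relation against $P_2$ and task two's against $P_1$. The same nonnegative trace appears in both, and subtracting them controls $\hat\nu_1-\nu_1$. Testing task two's relation against $\mathrm{Id}$ then gives $\operatorname{Tr}G$.

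## 3 Conclusions and Discussions

We have derived the two-task limits of HPS without using any theorem from random matrix theory. The proof of the variance limit uses independence within a row only through the quadratic form bound (A.2). It therefore applies to any independent isotropic rows $z_i$ satisfying that bound.

Two questions remain. Identity (A.4) relies on having a single scalar unknown, and it would be useful to find an equally short argument for three or more non-commuting covariances. Also, as in the source paper, the bias limit concerns deterministic directions. The exact bias involves a direction that depends on $X^{(1)}$, which requires further work.

## A Proof of Theorem 2.2

Whenever $i$ and $k$ appear together, $i\in\mathcal I_k$. Let $\mathbb E_i$ denote expectation over $x_i$ alone, and define

$$G=(S+\mathrm{Id})^{-1},\qquad G_i=(S+\mathrm{Id}-x_ix_i^\top)^{-1},\qquad\omega_i=\frac1{1+x_i^\top G_ix_i}\in(0,1].$$

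We use two elementary facts. The first is the Sherman–Morrison formula, which gives

$$G_i-G=\omega_iG_ix_ix_i^\top G_i,\qquad Gx_i=\omega_iG_ix_i,\qquad x_i^\top Gx_i=1-\omega_i.\tag{A.1}$$

In particular, $G_i-G$ has rank at most one, and $0\preceq G_i-G\preceq G_i\preceq\mathrm{Id}$.

The second is that for every matrix $A$ that does not depend on $x_i$,

$$\mathbb E_i\big|x_i^\top Ax_i-\operatorname{Tr}[A\Gamma_k]\big|^2\le C\|A\|_F^2.\tag{A.2}$$

Indeed, for a row $z$ and symmetric $A$, expanding the square gives $\operatorname{Var}(z^\top Az)=\sum_aA_{aa}^2(\mathbb Ez_a^4-1)+2\sum_{a\ne b}A_{ab}^2$. Apply this to the symmetric part of $A$ or of $MAM^\top$.

Now set

$$\hat\nu_k=\sum_{i\in\mathcal I_k}\omega_i=n_k-\operatorname{Tr}[GS_k],\qquad\Delta_k=GS_k-\hat\nu_kG\Gamma_k.\tag{A.3}$$

**Claim A.1.** *For every integer $m\ge1$ and every $i$, we have $\mathbb E\operatorname{Tr}G^m\le\mathbb E\operatorname{Tr}G_i^m\le C_mp^{1-m}$.*

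**Claim A.2.** *For every deterministic $B$ with $\|B\|\le1$, we have $\|\operatorname{Tr}[B\Delta_k]\|_{L^2}\le C\sqrt p$.*

The theorem needs Claim A.1 only for $m=2$.

*Proof of Theorem 2.2.* Let

$$t=\operatorname{Tr}G,\qquad t_\star=\operatorname{Tr}D^{-1},\qquad\delta=\hat\nu_1-\nu_1,\qquad\theta=\operatorname{Tr}[\Gamma D^{-1}G].$$

Since $\Gamma$ and $D$ commute, $\Gamma D^{-1}\succeq0$, and hence $\theta\ge0$. Taking the trace of $G+GS_1+GS_2=\mathrm{Id}$ gives $\hat\nu_2=\nu_2+t-\delta$ and $\hat\nu_2\ge n_2-p\ge\tau p$. The same matrix identity, together with $P_1+P_2=\mathrm{Id}$, gives

$$\begin{aligned}\delta=\operatorname{Tr}P_1-\operatorname{Tr}[GS_1]&=\operatorname{Tr}[P_1(G+GS_2)]-\operatorname{Tr}[P_2GS_1]\\&=\big(\nu_1(1+\hat\nu_2)-\nu_2\hat\nu_1\big)\theta+\operatorname{Tr}[P_1\Delta_2-P_2\Delta_1].\end{aligned}$$

The coefficient of $\theta$ equals $\nu_1(1+t)-(n-p)\delta$. We arrive at the exact identity

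$$\boxed{\big(1+(n-p)\theta\big)\,\delta=(1+t)\,\nu_1\theta+\operatorname{Tr}[P_1\Delta_2-P_2\Delta_1].}\tag{A.4}$$

Since $\theta\ge0$ and $\nu_1\le n-p$, it follows that

$$|\delta|\le1+t+|\operatorname{Tr}[P_1\Delta_2]|+|\operatorname{Tr}[P_2\Delta_1]|.$$

Claim A.1 gives $\mathbb Et^2\le p\,\mathbb E\operatorname{Tr}G^2\le C$. Claim A.2 then gives $\|\delta\|_{L^2}\le C\sqrt p$, so

$$\|\hat\nu_k-\nu_k\|_{L^2}\le C\sqrt p\qquad(k=1,2).\tag{A.5}$$

Next, (A.3) gives $\operatorname{Tr}\Delta_2=n_2-\hat\nu_2(1+t)$, while (2.1) gives $n_2=\nu_2(1+t_\star)$. Therefore

$$\hat\nu_2(t-t_\star)=(\nu_2-\hat\nu_2)(1+t_\star)-\operatorname{Tr}\Delta_2.\tag{A.6}$$

As $\hat\nu_2\ge\tau p$ and $t_\star\le1/\tau$, we conclude that $\|t-t_\star\|_{L^2}\le Cp^{-1/2}$.

Finally, we remove the ridge. By Markov's inequality and Claim A.1, the event

$$|t-t_\star|\le\varepsilon/2,\qquad\operatorname{Tr}G^2\le\varepsilon/4\tag{A.7}$$

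has probability at least $1-C/(p\varepsilon^2)$. On this event $\|G\|\le\frac12$, so $S\succeq\mathrm{Id}$. Moreover, $S^{-1}-G=G^2(\mathrm{Id}-G)^{-1}$ has trace between $0$ and $\varepsilon/2$. Thus $|\operatorname{Tr}S^{-1}-t_\star|\le\varepsilon$. □

It remains to prove the two claims.

*Proof of Claim A.1.* Relabel $n_2-1$ rows of $Z^{(2)}$, none of which is sample $i$, as $z_1,z_2,\dots$. Put $R_j=(\mathrm{Id}+\sum_{l\le j}z_lz_l^\top)^{-1}$. Since $G\preceq G_i\preceq R_j$, it suffices to bound $\mathbb E\operatorname{Tr}R_j^m$ for one $j<n_2$. Let $N=\lceil(1+\tau/2)p\rceil$ and $T=1+\operatorname{Tr}R_N$.

**Step 1: the first $N$ rows bound the trace.** For $l\le N$, let $R^{(l)}$ be $R_N$ with $z_l$ left out. Put $T_l=1+\operatorname{Tr}R^{(l)}$ and $V_l=1+z_l^\top R^{(l)}z_l$. Applying (A.1) to these $N$ rows gives

$$T\le T_l\le T+1\le2T,\qquad\sum_{l\le N}V_l^{-1}=N-\operatorname{Tr}[\mathrm{Id}-R_N]\ge N-p.$$

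Since $V_l\ge1$, we have $T_l/V_l\le1+|T_l-V_l|$. By (A.2) and $R^{(l)}\preceq\mathrm{Id}$, the expectation of the right side over $z_l$ is at most $1+C\|R^{(l)}\|_F\le CT_l^{1/2}$. As $T_l$ does not depend on $z_l$,

$$(N-p)\,\mathbb ET^m\le\sum_{l\le N}\mathbb E\frac{T_l^m}{V_l}\le C\sum_{l\le N}\mathbb ET_l^{m-1/2}\le C_mN\,(\mathbb ET^m)^{1-\frac1{2m}}.$$

Here $T\le p+1$ and $N\le C(N-p)$. Hence $\mathbb ET^m\le C_m$.

**Step 2: the remaining rows bound the higher powers.** Let $j\ge N$, and let $r\ge1$ be an integer. If $u$ is a unit eigenvector of $R_{j+1}$ with eigenvalue $\mu$, then $\mu^{r-1}\le(u^\top R_ju)^{r-1}\le u^\top R_j^{r-1}u$ by Jensen's inequality. Multiplying by $\mu$ and summing over an eigenbasis gives $\operatorname{Tr}R_{j+1}^r\le\operatorname{Tr}[R_{j+1}R_j^{r-1}]$. By Sherman–Morrison,

$$\operatorname{Tr}R_j^r-\operatorname{Tr}R_{j+1}^r\ge\frac UV,\qquad U=z_{j+1}^\top R_j^{r+1}z_{j+1},\quad V=1+z_{j+1}^\top R_jz_{j+1}.$$

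Let $\mathbb E'$ denote expectation over $z_{j+1}$. We have $\mathbb E'U=\operatorname{Tr}R_j^{r+1}$, and (A.2) gives $\mathbb E'U^2\le C(\mathbb E'U)^2$ and $\mathbb E'V^2\le CT^2$. Two applications of Cauchy–Schwarz yield

$$(\mathbb E'U)^2\le\mathbb E'[U/V]\;\mathbb E'[UV]\le CT\;\mathbb E'[U/V]\;\mathbb E'U.$$

Thus $f_r(j)=\mathbb E[\operatorname{Tr}R_j^r\mid z_1,\dots,z_N]$ satisfies $f_{r+1}(j)\le CT\,(f_r(j)-f_r(j+1))$. Sum this over $L=\lfloor\tau p/(3m)\rfloor$ consecutive indices. Since $f_{r+1}$ is nonincreasing,

$$f_{r+1}(j+L)\le\frac{CT}{L}f_r(j).$$

Starting from $f_1(N)\le T$, we get $f_m(N+(m-1)L)\le(C/L)^{m-1}T^m$, where $N+(m-1)L<n_2$. Take expectations and apply Step 1. □

*Proof of Claim A.2.* By (A.1), $\operatorname{Tr}[B\Delta_k]=\sum_{i\in\mathcal I_k}\omega_ie_i$, where

$$e_i=x_i^\top BG_ix_i-\operatorname{Tr}[BG\Gamma_k]=\big(x_i^\top BG_ix_i-\operatorname{Tr}[BG_i\Gamma_k]\big)+\operatorname{Tr}[B(G_i-G)\Gamma_k].\tag{A.8}$$

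The first term is controlled by (A.2). The second is at most $C\|G_i\|$ in absolute value, since $G_i-G$ has rank at most one and norm at most $\|G_i\|$. By Claim A.1,

$$\|e_i\|_{L^2}\le C(\mathbb E\operatorname{Tr}G_i^2)^{1/2}\le Cp^{-1/2}.\tag{A.9}$$

Sum over $i$ and use $0<\omega_i\le1$. □

## B Proof of Theorem 2.4

We write $\widetilde O(a)$ for a quantity bounded by $C_\eta p^\eta a$ for every $\eta>0$. Matrices are measured in operator norm, and the constant may depend on a fixed moment order. Let $g_i=\|G_i\|\ge\|G\|$ and $H_r=\mathbb EG^r$. Applying Claim A.1 with a large exponent gives

$$\|g_i\|_{L^m}=\widetilde O(p^{-1})\ \text{ for every fixed }m,\qquad H_r=\widetilde O(p^{-r})\ \text{ for }r=1,2.\tag{B.1}$$

We bound the fluctuation and the mean of $G^2$ separately. Both claims hold under Assumption 2.1.

**Claim B.1.** *For a deterministic unit vector $v$, we have $\|v^\top(G^2-H_2)v\|_{L^2}=\widetilde O(p^{-5/2})$. If the entries of $Z^{(1)},Z^{(2)}$ are bounded by $Q$, then for every fixed $m\ge2$,*

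$$\|v^\top(G^2-H_2)v\|_{L^m}=\widetilde O\big(p^{-5/2}+Q^2p^{-3+1/m}\big).$$

**Claim B.2.** *We have $H_2=\Pi+\widetilde O(p^{-5/2})$.*

*Proof of Theorem 2.4.* We first make the entries bounded without changing their means or variances. Let $Q=p^{2/\varphi}\log p$. For an entry $\xi$, let $\mathcal A$ be the union of $\{|\xi|>Q\}$ and an independent event of probability $Q^{-\varphi}$. Then $Q^{-\varphi}\le\mathbb P(\mathcal A)\le(K+1)Q^{-\varphi}$.

Let $\mu$ and $s^2$ be the mean and variance of $\xi$ given $\mathcal A$. Jensen's inequality gives $\mu^2+s^2\le(K/\mathbb P(\mathcal A))^{2/\varphi}\le CQ^2$. On $\mathcal A$, replace $\xi$ by $\mu\pm s$ with an independent fair sign. The new entry has mean zero and variance one. It is bounded by $CQ$, and its fourth moment is at most $K+CQ^{4-\varphi}\le C$.

Doing this independently for all entries changes the data with probability at most $CnpQ^{-\varphi}=o(1)$. We may therefore assume that all entries are bounded by $CQ$.

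Let $c_0=\min(\frac12,1-\frac4\varphi)$. For a unit vector $v$, the two claims give $\|v^\top(G^2-\Pi)v\|_{L^m}=\widetilde O(p^{-2-c_0+1/m})$. By Markov's inequality,

$$\mathbb P\Big(|v^\top(G^2-\Pi)v|>\frac{p^{-c}}{2n^2}\Big)=\widetilde O\big(p^{1-m(c_0-c)}\big).$$

For large enough $m$, a union bound covers all directions in $\mathcal V$.

Finally, if $\|G\|\le\frac12$, then $S^{-2}=G^2(\mathrm{Id}-G)^{-2}$ and $\|S^{-2}-G^2\|\le6\|G\|^3$. Since $\mathbb E\|G\|^3=\widetilde O(p^{-3})$, with high probability $S$ is invertible and $\|S^{-2}-G^2\|\le p^{-c}/(2n^2)$. □

*Proof of Claim B.1.* Let $\gamma_i=\|Gx_i\|^2=\omega_i^2x_i^\top G_i^2x_i$, which is at most $g_i$. From (A.1),

$$G_i^2-G^2=\omega_i\big(G_i^2x_ix_i^\top G_i+G_ix_ix_i^\top G_i^2\big)-\gamma_iG_ix_ix_i^\top G_i.$$

For $r=1,2$, it follows that $|v^\top(G_i^r-G^r)v|$ is bounded by a sum of at most three terms $g_i^{r+1}|u^\top x_i||w^\top x_i|$. Here $u,w$ have norm at most one and do not depend on $x_i$. By (A.2), $\mathbb E_i|u^\top x_i|^4\le C$. For entries bounded by $Q$, Hoeffding's inequality gives $\mathbb E_i|u^\top x_i|^{2m}\le C_mQ^{2m}$. These yield, respectively,

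$$\mathbb E_i|v^\top(G_i^r-G^r)v|^2\le Cg_i^{2r+2},\qquad\mathbb E_i|v^\top(G_i^2-G^2)v|^m\le C_mQ^{2m}g_i^{3m}.\tag{B.2}$$

Let $\mathcal F_i=\sigma(x_1,\dots,x_i)$ and $Y_i=v^\top(G^2-G_i^2)v$. Since $G_i$ does not depend on $x_i$,

$$v^\top(G^2-H_2)v=\sum_{i=1}^nd_i,\qquad d_i=\mathbb E[Y_i\mid\mathcal F_i]-\mathbb E[Y_i\mid\mathcal F_{i-1}].$$

By (B.2), $\mathbb E[d_i^2\mid\mathcal F_{i-1}]\le C\,\mathbb E[g_i^6\mid\mathcal F_{i-1}]$. By (B.1), this has $L^{m/2}$ norm $\widetilde O(p^{-6})$ for each fixed $m\ge2$. Orthogonality of the $d_i$ proves the first assertion.

For the second, we use Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12). It states that for any martingale differences and any $m\ge2$,

$$\mathbb E\Big|\sum_id_i\Big|^m\le C_m\,\mathbb E\Big(\sum_i\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big)^{m/2}+C_m\sum_i\mathbb E|d_i|^m.$$

The first term is $\widetilde O(p^{-5m/2})$. Since $\|d_i\|_{L^m}\le2\|Y_i\|_{L^m}$, the second is $\widetilde O(Q^{2m}p^{1-3m})$. □

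*Proof of Claim B.2.* The proof has three steps.

**Step 1: the weights are nearly constant.** Take $B=\mathrm{Id}$ in (A.9). It shows that every $\omega_i$ with $i\in\mathcal I_k$ is within $Cp^{-1/2}$ of $(1+\operatorname{Tr}[G\Gamma_k])^{-1}$ in $L^2$. The same then holds for their average $\hat\nu_k/n_k$. With (A.5), this gives

$$\|\omega_i-\nu_k/n_k\|_{L^2}\le Cp^{-1/2}.\tag{B.3}$$

Let $y_k=\operatorname{Tr}[H_2\Gamma_k]$, so that $0\le y_k\le C/p$ by Claim A.1. By (A.2) and Claim A.1 with $m=4$, the variable $x_i^\top G_i^2x_i$ is within $Cp^{-3/2}$ of $\operatorname{Tr}[G_i^2\Gamma_k]$ in $L^2$. That trace is within $\widetilde O(p^{-3/2})$ of $y_k$ in $L^2$, as we see by summing the $L^2$ bounds of (B.2) and Claim B.1 over an eigenbasis of $\Gamma_k$.

Set $b_k=\nu_k^2y_k/n_k\le C$. Since $\omega_i$ and $\nu_k/n_k$ lie in $[0,1]$,

$$\|\gamma_i-b_k/n_k\|_{L^2}\le\|x_i^\top G_i^2x_i-y_k\|_{L^2}+2y_k\|\omega_i-\nu_k/n_k\|_{L^2}=\widetilde O(p^{-3/2}).\tag{B.4}$$

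**Step 2: solving for $H_1$ and $H_2$.** For $r=1,2$, any random scalar $\xi\in L^2$, and any constant $\bar\xi$,

$$\mathbb E[\xi\,G_i^rx_ix_i^\top]=\bar\xi H_r\Gamma_k+\widetilde O\big(p^{-r}\|\xi-\bar\xi\|_{L^2}+p^{-r-1}|\bar\xi|\big).\tag{B.5}$$

To verify this, note that $\|(u^\top G_i^rx_i)(x_i^\top v)\|_{L^2}\le C\|g_i^r\|_{L^2}$ for unit vectors $u,v$. By Cauchy–Schwarz, replacing $\xi$ with $\bar\xi$ costs the first error term. Next, $\mathbb E[G_i^rx_ix_i^\top]=\mathbb E[G_i^r]\Gamma_k$, and (B.2) gives $\mathbb EG_i^r=H_r+\widetilde O(p^{-r-1})$. This accounts for the second error term.

By (A.1), $Gx_i=\omega_iG_ix_i$ and $G^2x_i=\omega_iG_i^2x_i-\gamma_iG_ix_i$. Multiply by $x_i^\top$, sum over $\mathcal I_k$, and apply (B.3)–(B.5):

$$\begin{aligned}\mathbb E[GS_k]&=\nu_kH_1\Gamma_k+\widetilde O(p^{-1/2}),\\\mathbb E[G^2S_k]&=\nu_kH_2\Gamma_k-b_kH_1\Gamma_k+\widetilde O(p^{-3/2}).\end{aligned}\tag{B.6}$$

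Summed over $k$, the left sides become $\mathrm{Id}-H_1$ and $H_1-H_2$. Multiply on the right by $D^{-1}$, and use (2.2) and (B.1). We obtain, in turn,

$$H_1=D^{-1}+\widetilde O(p^{-3/2}),\qquad H_2=\big(b_1\Gamma+(1+b_2)\mathrm{Id}\big)D^{-2}+\widetilde O(p^{-5/2}).\tag{B.7}$$

**Step 3: identifying $b_1$ and $b_2$.** By (B.4), $\mathbb E\operatorname{Tr}[G^2S_k]=\sum_{i\in\mathcal I_k}\mathbb E\gamma_i=b_k+\widetilde O(p^{-1/2})$. Summing over $k$ and using (B.7) gives

$$b_1+b_2=\operatorname{Tr}D^{-1}+\widetilde O(p^{-1/2}).$$

Now take the trace of the second line of (B.6) with $k=1$. Insert (B.7), and write $D^{-1}=(\nu_1\Gamma+\nu_2\mathrm{Id})D^{-2}$. The terms containing $\Gamma^2$ cancel, leaving

$$b_1=\kappa\big(\nu_1(1+b_2)-\nu_2b_1\big)+\widetilde O(p^{-1/2}).$$

Thus $(b_1,b_2)$ solves the linear system (2.3) up to $\widetilde O(p^{-1/2})$. That system has a bounded inverse, so $(b_1,b_2)=(a_3,a_4)+\widetilde O(p^{-1/2})$. Substituting into (B.7) proves the claim. □

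## C Proof of Proposition 2.3

By Claim A.1, $\mathbb E(\operatorname{Tr}G^2)^2\le p\,\mathbb E\operatorname{Tr}G^4\le Cp^{-2}$. In view of (A.7), it suffices to prove $\|t-t_\star\|_{L^2}\le C/p$. Let $B$ be deterministic with $\|B\|\le1$, and put $\bar\omega_i=(1+\operatorname{Tr}[G_i\Gamma_k])^{-1}$. By (A.2), $\mathbb E_i(\omega_i-\bar\omega_i)^2\le C\operatorname{Tr}G_i^2$.

**Part 1: fluctuations.** We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). It states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F,F_i$ are square-integrable functions of independent $x_1,\dots,x_n$ and $F_i$ does not depend on $x_i$. Take

$$F=\operatorname{Tr}[BG]=\operatorname{Tr}[BG_i]-\omega_ix_i^\top G_iBG_ix_i,\qquad F_i=\operatorname{Tr}[BG_i]-\bar\omega_i\operatorname{Tr}[G_iBG_i\Gamma_k].$$

Since $\|G_iBG_i\|_F^2\le\operatorname{Tr}G_i^4$, inequality (A.2) gives

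$$\mathbb E_i(F-F_i)^2\le C\operatorname{Tr}G_i^4+C(\operatorname{Tr}G_i^2)^3\le C\operatorname{Tr}G_i^4+Cp^2\operatorname{Tr}G_i^6.$$

Claim A.1 now yields $\operatorname{Var}\operatorname{Tr}[BG]\le Cp^{-2}$. In particular, $t$ and $(n-p)\theta$ have standard deviations at most $C/p$.

**Part 2: the mean.** The first term of $e_i$ in (A.8) has mean zero over $x_i$. Its weight $\omega_i$ can therefore be replaced by $\omega_i-\bar\omega_i$ in expectation. The second term is at most $C\|G_ix_i\|^2$ in absolute value. Cauchy–Schwarz and (A.2) give $|\mathbb E[\omega_ie_i]|\le C\,\mathbb E\operatorname{Tr}G_i^2\le C/p$. Hence $|\mathbb E\operatorname{Tr}[B\Delta_k]|\le C$.

Since $|\delta|\le n$ and $0\le\hat\nu_2\le n$, Part 1 shows that $\operatorname{Cov}((n-p)\theta,\delta)$ and $\operatorname{Cov}(\hat\nu_2,t)$ are bounded. Also $0\le\nu_1\theta=\operatorname{Tr}[P_1G]\le t$ and $\mathbb Et^2\le C$. Taking expectations in (A.4) therefore gives

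$$\big(1+(n-p)\mathbb E\theta\big)\,|\mathbb E\delta|\le C.$$

It follows that $|\mathbb E\hat\nu_2-\nu_2|=|\mathbb Et-\mathbb E\delta|\le C$. Taking expectations in (A.6) then gives $\tau p\,|\mathbb Et-t_\star|\le C$. Together with Part 1, this proves $\|t-t_\star\|_{L^2}\le C/p$. □
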